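# Nonuniform Sparse Haar Approximation: Lower Bounds for Every Polynomially Bounded Integer Workload with Many Runs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nonuniform sparse approximation represents a signal on $N$ points by $B$ Haar wavelets, with squared error weighted by an importance function $\pi$. Muthukrishnan (2004) gave fast algorithms when $\pi$ has few constant runs. He asked whether periodic, compressible or piecewise linear $\pi$'s can be exploited too, and whether the coefficients can be optimized together with the wavelets.

We prove lower bounds that hold for each $\pi$ separately. Consider any efficiently computable family of $\pi$'s with polynomially bounded nonnegative integer entries, and let $k$ be the number of runs. With free coefficients, the exact problem is NP-hard under Turing reductions whenever $k\ge N^{\Omega(1)}$. Under the Exponential Time Hypothesis, its complexity is $2^{N^{\kappa+o(1)}}$ when $k=N^{\kappa+o(1)}$ with $\kappa>0$. It is $2^{\Theta(N)}$ when $k=\Omega(N)$, as for $1,2,1,2,\dots$ and $1,2,3,\dots$. When the coefficients must be those of the signal, the problem encodes a $(\min,+)$-convolution test of length $k/N^{o(1)}$, and it can be solved in $O(Nk\log N)$ operations.

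## 1 Introduction

Sparse approximation seeks a short description $\mathbf R$ of a signal $\mathbf A\in\mathbb R^N$, using at most $B$ vectors of a dictionary. In the nonuniform version, point $i$ has an *importance* $\pi[i]\ge0$, such as its count in a query workload. The error is

$$\|\mathbf A-\mathbf R\|_\pi^2=\sum_i\pi[i]\,(\mathbf A[i]-\mathbf R[i])^2 .$$

For the Haar basis the task has two forms.

**Problem 1 (free coefficients)** *Given $\mathbf A$ and $B$, minimize the error over all real linear combinations $\mathbf R$ of at most $B$ Haar vectors.*

**Problem 2 (retained coefficients)** *Given $\mathbf A$ and $B$, minimize the error over all $\mathbf R$ obtained by keeping at most $B$ terms of the Haar expansion of $\mathbf A$.*

These are Problems 6 and 2 of Muthukrishnan [11], who solved the second in polynomial time and left the first open. His faster algorithms use one property of $\pi$: a small number $k$ of *runs*, or maximal intervals on which $\pi$ is constant. For Problem 2 he asked whether Lempel–Ziv compressibility, periodicity or piecewise linearity would serve as well (Problems 4 and 5 and Section 5.2 of [11]). More broadly, he asked how the complexity depends on the structure of $\pi$.

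A worst-case lower bound would not answer these questions, since it might use a $\pi$ built for the purpose. We take $\pi$ as given and put the whole hard instance into the signal. In our lower bounds, $\pi$ has polynomially bounded nonnegative integer entries. Families of $\pi$'s are efficiently computable, and hypotheses on $k$ hold for all large $N$. Our results are as follows.

1. Problem 1 is NP-hard under Turing reductions for *every* family with $k\ge N^{\kappa}$, $\kappa>0$. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $2^{o(N^\kappa/\log^2N)}$ there, nor in time $2^{o(N)}$ if $k=\Omega(N)$.

2. Problem 1 can be solved in time $2^{k\log(4N/k)}$ times a polynomial. So run length determines its complexity up to logarithmic factors in the exponent, in the cases above.

3. For every family of $0/1$ weights with $k\ge N^\kappa$, it is NP-hard to decide whether Problem 1 has a solution of error zero.

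4. For every $\pi$, Problem 2 encodes a $(\min,+)$-convolution test of length $k/N^{o(1)}$. Near-linear time for even one family with $k=N^{1-o(1)}$, such as $1,2,1,2,\dots$, would give $(\min,+)$-convolution of length $L$ in time $L^{3/2+o(1)}$. We also solve Problem 2 in $O(Nk\log N)$ operations, improving the bound $O(NkB\log N\log B)$ of [11].

All the reductions start from one observation. If $\pi$ is constant on the support of a wavelet, that wavelet is orthogonal to all others in the weighted inner product. At a smallest support where $\pi$ changes, the wavelet is correlated with every wavelet above it. Even a very weak correlation can be made to enforce a combinatorial constraint.

Section 2 gives definitions and earlier work. Section 3 treats Problem 1, Section 4 treats Problem 2, and Section 5 lists what remains open.

## 2 Background on Wavelets

### 2.1 Haar vectors

Let $N=2^n\ge4$; logarithms are to base 2. For a dyadic interval $I$ of length at least 2, the wavelet $h_I$ is $+1$ on one half of $I$, $-1$ on the other, and $0$ elsewhere. The *Haar vectors* are these wavelets and the all-ones vector $\mathbf 1$. Signs and scaling affect neither problem, so we choose them as convenient.

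The Haar vectors are orthogonal under the ordinary inner product. We may therefore define a signal by prescribing each $\langle\mathbf A,h\rangle$. We write $\pi(I)=\sum_{i\in I}\pi[i]$.

### 2.2 The shape of an importance function

**Definition 1** *A dyadic interval is* flat *if $\pi$ is constant on it, and* rough *otherwise. A* terminal *is a minimal rough interval. A* fork *is a dyadic interval with exactly one terminal in each half.*

Terminals are pairwise disjoint, and so are forks. The halves of a terminal are flat and carry different values of $\pi$.

If $I$ is flat, then $h_I$ is $\pi$-orthogonal to every other Haar vector. Indeed, when two supports are nested, the larger vector is constant on the smaller support, and a wavelet with flat support has $\pi$-weighted sum zero. This is the content of the Local Parseval lemma of [11].

**Lemma 1** *Let $\pi$ have $k\ge2$ runs, $t$ rough intervals, $\ell$ terminals and $f$ forks. Then*

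$$t\le k\log(4N/k),\qquad \ell\ge \frac{k}{n+2},\qquad \max(f,1)=\Omega\!\left(\frac{k}{\log^2(4N/k)}\right).$$

**Proof.** Consider a family of dyadic intervals of length at least 2 that is closed under taking ancestors and has at most $x$ minimal members, $1\le x\le N$. It has at most $\min(2^d,x)$ members at depth $d$, so its size is at most $x\log(4N/x)-1$.

The midpoint of a terminal is a boundary between runs. Hence $\ell\le k-1$, which gives the first bound. Every boundary between runs is the midpoint of a rough interval. Hence $k\le t+1\le\ell\log(4N/\ell)$, which gives the second.

Exactly $\ell-1$ intervals have two rough halves, and each contains a fork. With $g=\max(f,1)\le\ell$, we get $\ell\le g\log(4N/g)$, and so $k\le g\log^2(4N/g)$. This implies $\log(4N/g)=O(\log(4N/k))$, and the third bound follows. ∎

**Lemma 2** *Let $x\ge2$ be an integer. A dyadic interval with at least $x$ terminals has a dyadic subinterval with at least $x$ and fewer than $2x$ terminals. One with at least $(n+2)Kx$ terminals has $K$ disjoint such subintervals.*

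**Proof.** Call a subinterval large if it has at least $x$ terminals. The minimal large subintervals are disjoint, and each has fewer than $2x$ terminals. Suppose there are $c$ of them. At most $cn$ other subintervals are large, and every remaining terminal lies in a non-large half of one of those. So there are fewer than $c(n+2)x$ terminals in all. ∎

### 2.3 Earlier work

Problem 2 was solved in time $O(N^2B/\log B)$ in [11], by a dynamic program related to that of Garofalakis and Kumar [6]; see also [12]. Guha [7] improved this to $O(N^2\log B)$. For free coefficients, Guha [7] and Guha and Harb [8] gave approximation algorithms that extend to weights at some cost in running time. Matias and Urieli [10] obtain linear time by using a different basis, which depends on $\pi$.

Sparse approximation is NP-hard when the reduction may design the dictionary [5, 13]. We have found no published lower bound for Problem 1 or 2, even with $\pi$ as part of the input. Closest to Section 4 are the reductions from $(\min,+)$-convolution to tree sparsity [3] and knapsack [4]. From them we take the idea of encoding an array index by the amount of budget used.

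The conjecture that $(\min,+)$-convolution needs quadratic time was recently refuted by Alman and Vassilevska Williams [1]. We do not assume it. The published exponents known to us, including those obtained through 3SUM [2], exceed $1.9$.

## 3 Lower Bounds for Free Coefficients

It is easier to reason about the set $S$ of Haar vectors that a solution *omits*. Let $\Omega$ be the support of $\pi$. Put $\sigma=1/\pi$ on $\Omega$ and $\langle x,y\rangle_\sigma=\sum_{i\in\Omega}\sigma[i]x[i]y[i]$. Let $V(S)$ be the space of vectors in the span of $S$ that vanish outside $\Omega$. Let $E(S)$ be the least error achievable without using $S$.

**Lemma 3** *$E(S)$ is the squared $\sigma$-norm of the $\sigma$-orthogonal projection of the pointwise product $\pi\mathbf A$ onto $V(S)$. Thus, for nonzero and pairwise $\sigma$-orthogonal $\varphi_1,\varphi_2,\ldots\in V(S)$,*

$$E(S)\ge\sum_j\frac{\langle\mathbf A,\varphi_j\rangle^2}{\|\varphi_j\|_\sigma^2},$$

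*with equality if they span $V(S)$.*

**Proof.** Multiplication by $\pi$ is an isometry from the $\pi$-norm to the $\sigma$-norm on $\mathbb R^\Omega$, and $\langle\pi x,\varphi\rangle_\sigma=\langle x,\varphi\rangle$ whenever $\varphi$ vanishes outside $\Omega$. So the image of the span of the vectors outside $S$ has $\sigma$-orthogonal complement $V(S)$. ∎

We reduce from Subset Sum. An instance consists of positive integers $a_1,\dots,a_m$ with total $W$, and an integer target $0\le T\le W$.

### 3.1 Positive $\pi$'s

Let $\pi\in\{1,\dots,U\}^N$ have forks $I_1,\dots,I_m$. Put $\eta=1/(NU^2)$ and $\xi=\eta^2/10$.

**A Switch in Each Fork.** Let $J_j$ be the terminal in the half of $I_j$ that has larger $\sigma$-mass, breaking ties arbitrarily. Let $u_j$ and $w_j$ be the multiples of $h_{I_j}$ and $h_{J_j}$ with $\sigma$-norm 1, each positive on the half of larger $\sigma$-mass. Define

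$$\alpha_j=\langle\mathbf 1,u_j\rangle_\sigma\ge0,\qquad\beta_j=\langle\mathbf 1,w_j\rangle_\sigma,\qquad d_j=\alpha_j+\beta_j .$$

The halves of $J_j$ carry different integer weights, so $|\langle\mathbf 1,h_{J_j}\rangle_\sigma|\ge1/U^2$. Every Haar vector has $\sigma$-norm at most $\sqrt N$. Therefore

$$\eta\le d_j\le2\sqrt N,\qquad\langle u_j,w_j\rangle_\sigma=\beta_j/\|h_{I_j}\|_\sigma\ge\eta. \tag{1}$$

Choose an integer $M_j\in[d_j/\xi,\ d_j/\xi+2]$, and set

$$\kappa_j=\frac{\xi}{d_j}\Big(M_j+\frac{a_j}{2W}\Big),\qquad\text{so that}\quad1\le\kappa_j\le1+\eta/4 .$$

We prescribe $\langle\mathbf A,u_j\rangle=-\kappa_j$ and $\langle\mathbf A,w_j\rangle=\kappa_j$.

Suppose $S$ contains $s_j$ of the two vectors $u_j,w_j$, and let $e_j$ be the squared norm of the projection in Lemma 3 onto their span. If $s_j=0$ then $e_j=0$. If $s_j=1$ then $e_j=\kappa_j^2$. If $s_j=2$, testing with $w_j-u_j$ and using (1) gives

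$$e_j\ge\frac{4\kappa_j^2}{2-2\eta}\ge\kappa_j^2+1+2\eta .$$

Since $\kappa_j^2\le1+3\eta/4$, all three cases satisfy

$$e_j\ge\kappa_j^2+(1+\eta)(s_j-1)+\tfrac\eta4|s_j-1| .$$

Vectors from different forks are $\sigma$-orthogonal. Put $C=\sum_j\kappa_j^2$, which is at most $N$. Summing gives

$$\sum_js_j\ge m\quad\Longrightarrow\quad E(S)\ge C+\frac\eta4\sum_j|s_j-1| . \tag{2}$$

So a cheap solution omits exactly one vector from each switch, and the two choices cost the same.

**Adding the Switches.** The integers $M_j$ are dictated by $\pi$, but they are polynomially bounded, so we can guess their contribution. For each integer $M\in[0,\sum_jM_j]$ we build one signal, with

$$\langle\mathbf A,\mathbf 1\rangle=\xi\Big(M+\frac T{2W}\Big)-\sum_j\kappa_j\alpha_j .$$

For $X\subseteq\{1,\dots,m\}$, let $S_X$ consist of $\mathbf 1$, the $w_j$ with $j\in X$, and the $u_j$ with $j\notin X$. The component of $\mathbf 1$ that is $\sigma$-orthogonal to the other members is

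$$\varphi_X=\mathbf 1-\sum_{j\in X}\beta_jw_j-\sum_{j\notin X}\alpha_ju_j .$$

It satisfies $0<\|\varphi_X\|_\sigma^2\le N$. By Lemma 3 and the choice of $\kappa_j$,

$$E(S_X)=C+\frac{\langle\mathbf A,\varphi_X\rangle^2}{\|\varphi_X\|_\sigma^2},\qquad\langle\mathbf A,\varphi_X\rangle=\xi\Big(M-\sum_{j\in X}M_j+\frac{T-\sum_{j\in X}a_j}{2W}\Big). \tag{3}$$

Call $X$ a *solution for $M$* if $\sum_XM_j=M$ and $\sum_Xa_j=T$. The last fraction in (3) lies in $[-\frac12,\frac12]$. Hence $E(S_X)=C$ if $X$ is a solution for $M$. Otherwise $E(S_X)\ge C+\delta$, where $\delta=\xi^2/(4W^2N)\le\eta/4$.

**Completing the Instance.** Let $\mathcal K$ consist of $\mathbf 1$ and all $h_I$ such that $I$ contains a terminal of one of the $m$ forks. Prescribe $\langle\mathbf A,h\rangle=2N$ for the members of $\mathcal K$ not yet assigned, and $\langle\mathbf A,h\rangle=0$ outside $\mathcal K$. Set $B=|\mathcal K|-m-1\le2mn$.

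**Lemma 4** *If there is a solution for $M$, the optimal error is at most $C$. Otherwise it is at least $C+\delta$.*

**Proof.** Any choice of at most $B$ vectors omits some $S\subseteq\mathcal K$ of size $m+1$, and has error at least $E(S)$. If $S$ contains a vector assigned $2N$, then $E(S)\ge4N>C+\delta$. Otherwise $\sum s_j\ge m$. By (2), either $E(S)\ge C+\delta$ or $S=S_X$ for some $X$. The second claim now follows from (3).

For the first, let $X$ be a solution for $M$, and take the pointwise product

$$r=\sigma\Big(\sum_{j\in X}\kappa_jw_j-\sum_{j\notin X}\kappa_ju_j\Big).$$

Then $\|r\|_\pi^2=C$, and $\langle r,h\rangle=\langle\mathbf A,h\rangle$ for all $h\in S_X$. If $h_I\notin\mathcal K$, then $I$ either misses the $m$ forks or is a flat interval inside one. In both cases $r$ is constant on $I$, so $\langle r,h_I\rangle=0=\langle\mathbf A,h_I\rangle$. Thus $\mathbf A-r$ is a combination of the $B$ vectors in $\mathcal K\setminus S_X$. ∎

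The Subset Sum instance is solvable exactly when some $M$ has a solution. There are $(NU)^{O(1)}$ values of $M$.

It remains to make the signals integral. The square root of the optimal error is the distance from $\mathbf A$ to a fixed union of subspaces. Changing each entry by at most $\varepsilon$ therefore changes it by at most $\varepsilon\sqrt{NU}$. Also $\sqrt{C+\delta}-\sqrt C\ge\delta/(2N)$. So we may round to $O(\log(NUW))$ bits, which takes polynomial time, and then scale to integers.

### 3.2 $\pi$'s with zeros

Now let $\pi\in\{0,\dots,U\}^N$ have at least $3m$ forks. A dyadic interval is *split* if both halves meet $\Omega$, and *one-sided* if exactly one does. Every fork is split. Let $H_1$ consist of $\mathbf 1$ and the wavelets of split intervals, and let $H_0$ be the remaining wavelets. Then $|H_1|=|\Omega|$.

Orient each one-sided $h_I$ to be $+1$ on the half that meets $\Omega$, and form the pointwise product

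$$\omega=\prod_{I\text{ one-sided}}(\mathbf 1+h_I)=\mathbf 1+\sum_{I\text{ one-sided}}c_Ih_I .$$

Here $c_I>0$ is the value on $I$ of the factors belonging to larger intervals. The vector $\omega$ vanishes outside $\Omega$ and takes values in $[1,N]$ on $\Omega$.

For a split $I$, the product $h_I\omega$ is a positive multiple of $h_I$ plus the terms $\pm c_{I'}h_{I'}$ for the one-sided $I'\subset I$. Hence the $|\Omega|$ vectors $h\omega$, $h\in H_1$, are independent. They form a basis of the vectors vanishing outside $\Omega$. The expansion of such a vector uses $h\omega$ exactly when its Haar expansion uses $h$.

**Forbidding Vectors.** Prescribe $\langle\mathbf A,h\rangle=0$ on $H_0$. Suppose some members of $H_1$ have been assigned values of magnitude at most an integer $Y\ge1$. Call the other members *forbidden*, and assign them $Y\Theta,Y\Theta^2,\dots$, where $\Theta=4N^2\cdot N!$. These numbers have polynomially many bits.

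We claim that $E(S)\ge4N$ if the Haar expansion of some vector in $V(S)$ uses a forbidden vector. In Haar coordinates, $V(S)$ is the kernel of a matrix with entries $0,\pm1$. By Cramer's rule, it then contains such a vector $\varphi$ with integer coefficients of magnitude at most $N!$. The largest forbidden value dominates the rest, so $|\langle\mathbf A,\varphi\rangle|\ge\Theta/2$. Also $\|\varphi\|_\sigma\le N^{3/2}N!$. Lemma 3 gives the claim.

One of the following two cases applies.

**Case 1: $m$ Forks Contain No Zero.** On each such fork $\omega$ is a constant in $[1,N]$. Repeat the construction of Section 3.1 with $\omega$ in place of $\mathbf 1$ in $\alpha_j$, $\beta_j$ and $\varphi_X$; note that $\langle\mathbf A,\omega\rangle=\langle\mathbf A,\mathbf 1\rangle$. We still have $d_j\ge\eta$ and $\langle u_j,w_j\rangle_\sigma\ge\eta$. The upper bounds become $d_j\le2N^{3/2}$ and $\|\varphi_X\|_\sigma^2\le N^3$, so we take $\delta=\xi^2/(4W^2N^3)$. Forbid all of $H_1$ except $\mathbf 1$ and the switches, and set $B=|\Omega|-m-1$.

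Omitting $H_0\cup S_X$ meets the budget and has the error given by (3). Conversely, any admissible omitted set has $\dim V(S)\ge|S|-(N-|\Omega|)\ge m+1$. If $E(S)<4N$, then $V(S)$ lies in the span of $\omega$ and the switch vectors in $S$, and it contains those switch vectors. So $\sum s_j\ge m$. By (2), either $E(S)\ge C+\delta$, or every $s_j=1$ and $V(S)$ is that whole span, in which case (3) applies. Thus Lemma 4 holds here too, and we round as before.

**Case 2: $2m$ Forks Contain a Zero.** Call them $I_1,\dots,I_{2m}$. Orient $h_{I_j}$ to be $-1$ on a half containing a zero, and put $\chi_j=h_{I_j}\omega$. With $Q=2W+1$, define

$$b_{2j-1}=a_j+4^jQ,\qquad b_{2j}=4^jQ,\qquad T'=T+Q\sum_{j=1}^m4^j .$$

If $\sum\epsilon_jb_j=T'$ with all $\epsilon_j\in\{-1,0,1\}$, reduction modulo $Q$ gives $\sum_j\epsilon_{2j-1}a_j=T$. Comparing base-4 digits then gives $\epsilon_{2j-1}+\epsilon_{2j}=1$ for each $j$. So such $\epsilon_j$ exist exactly when the Subset Sum instance is solvable, and they are then all 0 or 1.

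Choose the values on $\mathbf 1$ and the $h_{I_j}$ so that $\langle\mathbf A,\omega\rangle=-T'$ and $\langle\mathbf A,\chi_j\rangle=b_j$. Forbid the rest of $H_1$, and set $B=|\Omega|-1$. The signal is rational and can be scaled to integers.

Suppose an admissible $S$ has $E(S)=0$. Then $V(S)$ is nonzero and orthogonal to $\mathbf A$, and it uses no forbidden vector. Take $0\ne\varphi=\lambda\omega+\sum\epsilon_j\chi_j\in V(S)$. For a one-sided $I'\subset I_j$, the coefficient of $h_{I'}$ in $\varphi$ is $(\lambda\pm\epsilon_j)c_{I'}$.

If $\epsilon_j\notin\{0,\lambda,-\lambda\}$, then every Haar vector used by $\chi_j$ is used by $\varphi$ and so lies in $S$. This puts $\chi_j$ in $V(S)$, contradicting $b_j\ne0$. Hence $\lambda\neq0$, and after scaling, $\lambda=1$ and all $\epsilon_j\in\{-1,0,1\}$. Now $\langle\mathbf A,\varphi\rangle=0$ says $\sum\epsilon_jb_j=T'$.

Conversely, take a solution with $\epsilon_j\in\{0,1\}$, and start from $S=H_0\cup\{\mathbf 1\}$. The negative half of $I_j$ meets both $\Omega$ and its complement, so it contains a one-sided interval $I'$. For each $j$ with $\epsilon_j=1$, replace one such $h_{I'}$ in $S$ by $h_{I_j}$. This forces equal coefficients on $\omega$ and $\chi_j$ throughout $V(S)$. So $V(S)$ is spanned by $\omega+\sum\epsilon_j\chi_j$, and $E(S)=0$.

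We have proved the following.

**Theorem 1** *Let $\pi\in\{0,\dots,U\}^N$ have at least $3m$ forks. Given $\pi$, Subset Sum on $m$ numbers of total $W$ can be decided in time polynomial in $N$, $U$ and $\log W$, using $(NU)^{O(1)}$ calls to Problem 1 with this same $\pi$ and integer signals. Moreover:*

- *If $\pi$ is positive, the calls have $B\le2m\log N$ and entries of $O(\log(NUW))$ bits.*
- *If $2m$ forks contain a zero, one call suffices, and it only asks whether the optimal error is zero.*

### 3.3 Run length determines the complexity

For the upper bound, recall that flat wavelets are $\pi$-orthogonal to all other Haar vectors. Enumerate the subsets of size at most $B$ of the rough wavelets and $\mathbf 1$, and solve a least squares problem for each. Spend the remaining budget on the flat wavelets whose terms in the expansion of $\mathbf A$ have largest $\pi$-norm. Lemma 1 bounds the number of subsets.

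**Theorem 2** *For rational inputs, Problem 1 can be solved in time $2^{k\log(4N/k)}$ times a polynomial in the input length.*

A *family* is a sequence $(\pi_N)$, indexed by the powers of two, with integer entries in $[0,N^{O(1)}]$ and computable in time $N^{O(1)}$. Below, hypotheses on $k=k(\pi_N)$ hold for all large $N$. Running times are stated up to a polynomial in the input length.

**Corollary 1** *Fix any family, and constants $\kappa,\varepsilon>0$.*

*(a) If $k\ge N^\kappa$, Problem 1 is NP-hard under Turing reductions. Under ETH it cannot be solved in time $2^{o(N^\kappa/\log^2N)}$.*

*(b) If $k=\Omega(N)$, under ETH it cannot be solved in time $2^{o(N)}$.*

*(c) If $k\ge\log^{3+\varepsilon}N$, under ETH it cannot be solved in polynomial time.*

*(d) If $k\ge N^\kappa$ and all weights are 0 or 1, it is NP-hard to decide whether the optimal error is zero.*

**Proof.** ETH states that 3-SAT on $v$ variables needs time $2^{\Omega(v)}$. By the sparsification lemma [9] and the textbook reduction, it rules out time $2^{o(m)}$ for Subset Sum on $m$ numbers of $O(m)$ bits.

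Take the least $N$ for which the hypothesis and Lemma 1 guarantee $3m$ forks, and apply Theorem 1. In (a) we have $N^\kappa/\log^2N=O(m)$. In (b) we have $N=O(m)$. In (c) we have $\log N=o(m)$. In (d), $N$ is polynomial in $m$ and every terminal contains a zero. ∎

A nonconstant $\pi$ of period $p$ has more than $\lfloor N/p\rfloor$ runs. So (a) covers all such families of period at most $N^{1-\varepsilon}$. Part (b) covers $\pi[i]=i+1$, and also $1,2,1,2,\dots$, which has a Lempel–Ziv parse of three phrases. It even covers $N^c,N^c+1,N^c,N^c+1,\dots$ for each fixed integer $c\ge1$, although these weights are within a factor $1+N^{-c}$ of uniform.

## 4 Extension to Retained Coefficients

Problem 2 is solvable in polynomial time, so here the question is the exponent. Let $\pi\in\{0,\dots,U\}^N$. Call the half of $I$ with larger $\pi$-mass *heavy* and the other *light*, breaking ties arbitrarily. Orient $h_I$ to be $+1$ on the heavy half, and let $\Delta_I=\sum_i\pi[i]h_I[i]$. Then $0\le\Delta_I\le\pi(I)$, and $\Delta_I\ge1$ for terminals.

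### 4.1 Turning correlations into constraints

**Definition 2** *Let $F$ be a set of rough intervals. A set $S\subseteq F$ is* consistent *if, for every $J\in S$ with $\Delta_J>0$ and every $I\in F$ strictly containing $J$, we have $I\in S$ exactly when $J$ lies in the light half of $I$.*

**Lemma 5** *Give each $J\in F$ an integer price $\theta_J$, with $\sum|\theta_J|\le V$ for an integer $V\ge1$. In time $N\,\mathrm{polylog}(NUV)$ we can compute integers $Z,D$ and a signal with $O(\log(NUV))$-bit integer entries, with the following property. If consistent sets of size $q$ exist and their least total price is $\theta^*$, then the optimal error $E^*$ of Problem 2 with budget $|F|-q$ satisfies $\lfloor E^*/Z\rfloor=qD+\theta^*$.*

**Proof.** Take $\mathbf A=\sum_{J\in F}\gamma_Jh_J$, with positive integers $\gamma_J$ to be chosen. The admissible solutions omit sets $S\subseteq F$ with $|S|\ge q$, and have error

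$$\sum_{J\in S}\pi(J)\gamma_J^2+\sum_{\substack{I,J\in S\\J\subsetneq I}}\pm2\Delta_J\gamma_I\gamma_J .$$

The sign is $+$ when $J$ lies in the heavy half of $I$. Let $\Gamma_J$ be the sum of $\gamma_I$ over those $I\in F$ whose light half contains $J$. Put $p_J=\pi(J)\gamma_J^2-2\Delta_J\Gamma_J\gamma_J$. The error then equals

$$\sum_{J\in S}p_J+\sum_{(J,I)\text{ violating Definition 2}}2\Delta_J\gamma_I\gamma_J . \tag{4}$$

Set $D=2NU(V+1)$ and $Z=16N^8U^2D$. Working from the root down, let $\gamma_J$ be the least positive integer for which $p_J\ge Z(D+\theta_J)$. The right side lies in $[ZD/2,\,2ZD]$, and $1\le\pi(J)\le NU$.

It follows that $\gamma_J^2\ge Z(V+1)$. So each violation adds at least $2Z(V+1)$ to (4).

Let $G=\lceil\sqrt{2ZD}\rceil$. The value $2\Gamma_J+G$ satisfies the inequality defining $\gamma_J$. Induction on depth gives $\gamma_J\le3^nG\le N^2G$. By minimality, $p_J$ exceeds $Z(D+\theta_J)$ by less than $2NU\gamma_J$. The total excess over $F$ is thus less than $2N^4UG\le Z$.

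A consistent $S$ of size $q$ and price $\theta(S)$ therefore has error in $[Z(qD+\theta(S)),\,Z(qD+\theta(S)+1))$. Every other admissible set has a violation or an extra member, and its error is at least $Z(qD+V+2)$. This proves the formula. The $\Gamma_J$ are computed in one pass down the tree, and each $\gamma_J$ by binary search. ∎

### 4.2 Storing an array in the budget

**Definition 3** *An $L$-selector with parameters $(s,P)$, $P>0$, is a set $F$ of rough intervals with integer prices such that:*

1. *every member that is not a terminal has positive price;*
2. *the least price of a consistent set is $-P$, and it is attained by exactly $L$ sets $S_0,\dots,S_{L-1}$, with $|S_i|=s+i$;*
3. *each $S_i$ has a member, its* key*, that lies in no other $S_{i'}$.*

**Lemma 6** *Let $K\ge2$ and $\lambda_g=(n+1)K\,(4(n+2)K)^g$. Every dyadic interval $Q$ with at least $\lambda_g$ terminals contains a $K^g$-selector with at most $\lambda_g$ members and prices of magnitude $O(N)$. Its parameters $(s_g,P_g)$ depend only on $g$, $K$ and $n$.*

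**Proof.** For $g=0$, take one terminal of price $-1$. For the step to $g+1$, put $L=K^g$ and $M=KL+n+1\le2\lambda_g$.

By Lemma 2, $Q$ contains disjoint dyadic intervals $Q_0,\dots,Q_{K-1}$, each with at least $4\lambda_g$ terminals. Each $Q_d$ has a dyadic subinterval $Q'_d$ with at least $\lambda_g$ and fewer than $2\lambda_g$ terminals. The new selector has three parts.

- The set $X$ consists of the dyadic subintervals of $Q$ that strictly contain some $Q_d$. Each has price 1. Let $Y_d\subseteq X$ be those whose light half contains $Q_d$, so $|Y_d|\le n$.
- For each $d$, the set $F_d$ is an $L$-selector inside $Q'_d$, with optimal sets $S_{d,i}$.
- For each $d$, the set $T_d$ consists of $dL+n+1-|Y_d|$ terminals in $Q_d\setminus Q'_d$. This number lies between 1 and $M$, so enough terminals exist. Their prices are negative integers with sum $-(M+|Y_d|)$.

Let $S$ be consistent. It cannot contain terminals from two different $Q_d$. The smallest dyadic interval containing both belongs to $X$, and would have to be both in and out of $S$. If $S$ contains no terminal, its price is nonnegative.

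Suppose it contains a terminal in $Q_d$. Then $Y_d\subseteq S$, and $S\cap F_d$ is consistent in $F_d$. Every member of $S$ outside $Y_d\cup T_d\cup F_d$ has positive price. So the price of $S$ is at least $-M-P_g$, and equality forces

$$S=Y_d\cup T_d\cup S_{d,i}\quad\text{for some }i .$$

Each of these sets attains that price and is consistent. A member of $Y_d\cup T_d$ has ancestors in the selector only in $X$, and a member of $F_d$ only in $X\cup F_d$. The condition on ancestors in $X$ holds by the definition of $Y_d$.

The displayed set has size $s_g+n+1+(dL+i)$, and the key of $S_{d,i}$ serves as its key. The new selector has at most $Kn+3K\lambda_g\le\lambda_{g+1}$ members. ∎

**Assembling the Reduction.** Let $a,b,c\in\{0,\dots,W\}^L$ with $L\le N$. Take $K=2^{\lceil\sqrt{n\log n}\rceil}$ and the least $g$ with $K^g\ge L$. Then $\lambda_g\le L\,2^{O(\sqrt{n\log n})}$. Pad the sequences to length $K^g$ with the value $W'=3W+1$.

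If $k\ge3(n+2)^2\lambda_g$, Lemmas 1, 2 and 6 give three $K^g$-selectors in disjoint intervals. Finding them takes one scan of the dyadic tree per level of the recursion. Let $F$ be their union. A subset of $F$ is consistent exactly when its three parts are.

Multiply all prices by $3W'+1$. Then add $a_i$, $b_i$ and $c_i$ to the $i$-th keys of the three selectors, respectively. A consistent set that was not optimal in all three selectors now costs more than any set that was. So for $0\le m\le3(L-1)$, the least price of a consistent set of size $3s_g+m$ is

$$-3P_g(3W'+1)+\min_{i+j+l=m}(a_i+b_j+c_l).$$

Lemma 5, with $B_0=|F|-3s_g$, gives the result.

**Theorem 3** *There is a constant $C_0$ with the following property. Put $\Lambda=2^{C_0\sqrt{\log N\log\log N}}$. Let $\pi\in\{0,\dots,U\}^N$ have $k$ runs, and let $1\le L\le k/\Lambda$. Given $\pi$ and $a,b,c\in\{0,\dots,W\}^L$, we can compute in time $N\,\mathrm{polylog}(NUW)$ an integer $B_0\le L\Lambda$ and a signal with $O(\log(NUW))$-bit integer entries. For each $0\le m\le3(L-1)$, the optimal error of Problem 2 with budget $B_0-m$ yields $\min_{i+j+l=m}(a_i+b_j+c_l)$ in $O(1)$ arithmetic operations.*

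**Corollary 2** *Fix any family with $k=N^{1-o(1)}$ that is computable in time $N^{1+o(1)}$. Suppose Problem 2 for this family can be solved in time $O(N^\tau)$, $\tau\ge1$, on integer signals with $O(\log N)$-bit entries. Then $(\min,+)$-convolution of $L$ polynomially bounded integers takes time $L^{1+\tau/2+o(1)}$. If the algorithm reports the optimal error for all budgets, it takes time $L^{\tau+o(1)}$.*

**Proof.** We can take $N=L^{1+o(1)}$ in Theorem 3. Negate $a$ and $b$, reverse $c$, shift all entries to be nonnegative, and set $m=L-1$. One call then tests whether $a_i+b_j\le c_{i+j}$ for all $i+j<L$. By Theorem 7 of Cygan et al. [4], a $T(L)$-time algorithm for this test gives convolution in time $O(T(\sqrt L)\,L\log L)$, up to logarithmic factors in the size of the entries.

For the last claim, take $c=(0,2W+1,2W+1,\dots)$ and read off the convolution of $a$ and $b$ from the budgets. ∎

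### 4.3 An algorithm for few runs

Let $c_J$ now be the coefficient of $h_J$ in $\mathbf A$. Omitting a flat wavelet costs $\pi(J)c_J^2$, whatever else is omitted. Omitting a rough one costs $\pi(J)c_J^2+2\Delta_Jc_Jv_J$, where $v_J$ is the value on $J$ of the omitted terms above it, including the constant term.

We run the dynamic program of [11] on the rough intervals alone, and cap each budget by the subtree size as in [7]. Suppose $I$ contains $t_I$ rough intervals and $k_I\ge1$ run boundaries. There are $2N/|I|$ choices of omitted terms above $I$. For each, combining the tables of the two halves over all budgets takes $O(t_I^2)$ operations.

The count in Lemma 1 gives $t_I\le k_I\log(4|I|/k_I)$, so $t_I^2=O(k_I|I|)$. Thus $I$ costs $O(Nk_I)$, and each level costs $O(Nk)$. At the root, we try each number of omitted non-flat terms and complete it with the cheapest flat ones, sorted in advance.

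**Theorem 4** *For any nonnegative $\pi$ with $k$ runs, Problem 2 can be solved in $O(Nk\log N)$ arithmetic operations.*

So Problem 2 takes $N^{1+o(1)}$ operations when $k=N^{o(1)}$. When $k=N^{1-o(1)}$, Corollary 2 shows that no other property of the family gives such a bound without a large improvement for $(\min,+)$-convolution.

## 5 Concluding Remarks

With free coefficients and polynomially bounded integer weights, run length is essentially the measure of $\pi$ that [11] asked for. Under ETH, a short description of $\pi$ does not compensate for many runs. With retained coefficients we have the same conclusion only at the two ends of the range, and only relative to $(\min,+)$-convolution. We close with three questions.

**Problem 3** *Close the gap between Theorems 3 and 4.*

Our reduction gives no superlinear bound for $k\le\sqrt N$. It also does not exclude time $O(N^{1.99})$ for periodic $\pi$'s.

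**Problem 4** *Can Problem 1 be solved in time $2^{O(k)}$ times a polynomial?*

Theorem 2 spends a logarithmic factor in the exponent on the ancestors of each run boundary. Theorem 1 does not show that this factor is needed.

**Problem 5** *For the weights $1,2,1,2,\dots$, is Problem 1 NP-hard when the signal has $O(\log N)$-bit entries?*

The signals in Theorem 1 contain the Subset Sum numbers, so they have long entries. For positive $\pi$ the theorem concerns exact solutions, and it is compatible with the approximation algorithms of [7, 8].
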